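# Compressed Sensing with One Laser Shot per Pixel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Imaging mass spectrometry (IMS) destroys the material that it measures, whereas compressed sensing with dense masks uses every pixel many times. We ask what remains of compressed sensing if each pixel may be used only once. Consider square images of dyadic side length with $n$ pixels, values in $[0,1]$ and total variation at most $s$. We prove that the smallest worst-case squared error obtainable from $m$ disjoint masks has the order
$$s\sqrt{\log(n/s)/\log(m/s)},$$
provided that $s\ge\log^2(en/s)$ and $s\log^2(en/s)\le m\le n/2$. A random partition of the pixels attains this order with total variation minimization, and the lower bound allows arbitrary real weights and any decoder. We also study exact recovery of all images with $s$-sparse gradient. For $m<n/2$ and $s\ge40\log m+24$, it is impossible with two shots per pixel. Three shots suffice when $18n(s/n)^\gamma\le m\le n$, where $\gamma>0$ is an absolute constant.

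AMS classification scheme numbers: 94A12, 68U10, 60B20, 41A46

## 1. Introduction

### 1.1. Imaging mass spectrometry

In IMS, a laser ionizes a tissue section at each of $n$ pixels, and a spectrum with $c$ channels is recorded each time. Bartels, Dülk, Trede, Alexandrov and Maaß [1] proposed to record only $m\ll n$ spectra, each a linear combination of pixel spectra. With a measurement matrix $\Phi\in\mathbb R^{m\times n}$ and an invertible dictionary $\Psi$ of peak shapes, they recover the peak images $\Lambda_1,\dots,\Lambda_c$ from the data $Y$ by solving
$$\operatorname*{argmin}_{\Lambda\ge0}\ \|\Lambda\|_1+\sum_{j=1}^c\|\Lambda_j\|_{TV}\quad\text{subject to}\quad\|Y-\Phi\Lambda^T\Psi^T\|_F\le\varepsilon. \tag{1.1}$$

### 1.2. Sample consumption

The recovery theorem of [1] requires additional shifted masks. Its authors point out that these cannot be realized, because ionization damages the sample [1, section 3.6]. The same objection applies to their Gaussian matrix $\Phi$, which uses every pixel $m$ times. If a pixel is gone after one shot, the masks have to be disjoint.

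We call $\Phi$ a *$d$-shot matrix* if each column has at most $d$ nonzero entries. For a grid $Q$ of $n$ pixels, set
$$\mathcal K_s=\{x\in[0,1]^Q:\|x\|_{TV}\le s\},\qquad \mathcal E_d(n,m,s)=\inf_{\Phi,\mathcal R}\ \sup_{x\in\mathcal K_s}\|x-\mathcal R(\Phi x)\|_2^2 .$$
The infimum runs over all real $d$-shot matrices with $m$ rows and all reconstruction maps $\mathcal R$. Displacing edges of total length $s$ by $\ell$ pixels causes a squared error of about $s\ell$, so $\mathcal E_d/s$ can be read as a resolution.

A one-shot matrix cannot tell which pixel of a mask carries an isolated spot. It therefore has neither the restricted isometry property nor the null space property. The obvious one-shot design, a coarser raster, has resolution $\sqrt{n/m}$. Our question is how much better one can do.

### 1.3. Total variation recovery and sparse measurement matrices

Uniform guarantees for total variation (TV) minimization go back to Needell and Ward [2], whose proof rests on a strengthened Sobolev inequality near the kernel of the measurements. Gaussian matrices are treated in [3], and Fourier and Walsh sampling in [4]. All of these matrices are dense. Sampling individual pixels does use each pixel at most once. It has been applied to IMS [5] and analyzed for TV minimization [6], but it leaves $n-m$ pixels unobserved.

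For sparse vectors, expander matrices allow $\ell_1$ recovery with few nonzero entries per column [7, 8]. Nachin's lower bound for $\ell_1$ restricted isometries, reproduced in [9, theorem 5], reads $d\log(m/(ds))\gtrsim\log(n/s)$. Similar trade-offs hold in group testing when each item may enter only a few tests [10, 11].

The signed random matrix with one entry per column is known as CountSketch [12]. Bourgain, Dirksen and Nelson [13] give a general embedding theorem for sparse matrices, which assumes polylogarithmically many entries per column and loses powers of $\log n$. Plan and Vershynin [14] bound the Euclidean distortion of matrices with independent columns on arbitrary sets. To our knowledge, the order of $\mathcal E_1$ has not been determined.

### 1.4. Contributions and paper organization

For $s\ge1$ and $m\le n$ we write
$$L=\log\frac{en}{\min\{s,m\}},\qquad \lambda=\log\frac{em}{\min\{s,m\}},\qquad d_*=\frac L\lambda\ge1. \tag{1.2}$$
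Our main result, theorem 4.2, states that
$$\mathcal E_d(n,m,s)\asymp s\sqrt{d_*/d}\qquad\text{if}\quad s\ge L^2,\quad sL^2\le m\le n/2,\quad 1\le d\le\max\{1,d_*/4\}. \tag{1.3}$$
In this range, one shot per pixel and $m\asymp sL^2$ spectra give a resolution of order $\sqrt{L/\log L}$, compared with $\sqrt{n/m}$ for the raster. For fixed $\alpha\in(0,1)$, the choice $m\asymp s(n/s)^\alpha$ is already as good as $m=n/2$, up to a factor depending on $\alpha$.

The upper bound follows from a Sobolev inequality for random partitions, proposition 3.5. Its main ingredient is that the number of collisions in a set of pixels is controlled by the perimeter of the set. The same inequality shows that three shots allow exact recovery at every fixed compression ratio, for gradient sparsity up to a fixed fraction of $n$. Two shots do not once $m<n/2$. This parallels Gallager's distinction between column weights two and three in binary codes [15].

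Section 2 collects notation and known tools. Section 3 proves robust recovery from one shot per pixel, and section 4 proves (1.3). Exact recovery is treated in section 5, and section 6 discusses what remains open.

## 2. Preliminaries

Logarithms are natural, and a *dyadic* number is one of $1,2,4,\dots$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$, and $a\asymp b$ if also $b\lesssim a$.

Throughout, $Q=\{1,\dots,N\}^2$ with $N$ dyadic and $n=N^2$. The gradient $\nabla x$ lists the differences of $x\in\mathbb R^Q$ across the edges of the grid, and $\|x\|_{TV}=\|\nabla x\|_1$. An image is *$s$-gradient-sparse* if $\nabla x$ has at most $s$ nonzero entries. The $\ell_1$ distance from $\nabla x$ to the $s$-sparse vectors is denoted by $\sigma_s(\nabla x)$. If $\partial A$ is the set of edges with exactly one endpoint in $A\subset Q$, the coarea formula reads
$$\|x\|_{TV}=\int_{\mathbb R}|\partial\{x>t\}|\,dt. \tag{2.1}$$

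For dyadic $r\le N$ we divide $Q$ into squares of side $r$, called *$r$-blocks*. The operator $P_r$ replaces an image by its mean on each block. It satisfies
$$\|x-P_rx\|_1\le r\|x\|_{TV},\qquad \|P_rx\|_{TV}\le\|x\|_{TV}. \tag{2.2}$$
For the first inequality, average along the rows and then along the columns of each block. For the second, bound the difference between the means of adjacent blocks by the mean variation along the $r^2$ straight paths joining corresponding pixels. Each edge lies on at most $r$ such paths, and adjacent blocks are joined by $r$ edges.

Let $h_1^*\ge h_2^*\ge\dots$ be the moduli of the entries of a vector $h$, followed by zeros. For integers $a\ge1$ and dyadic $w$ we use the norms
$$\|h\|_{(a)}=\sum_{j\le a}h_j^*,\qquad \|h\|_{[w]}=\Big(\sum_{a\ge w,\ a\text{ dyadic}}\frac{\|h\|_{(a)}^2}{a}\Big)^{1/2}.$$
Hardy's inequality $\sum_{j\ge1}(\|h\|_{(j)}/j)^2\le4\|h\|_2^2$ and the geometric series give
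$$\|h\|_{[w]}\le\sqrt8\,\|h\|_2,\qquad \|h\|_{[w]}\le\sqrt{2/w}\,\|h\|_1. \tag{2.3}$$
The truncation $T_ah$ has the entries $\operatorname{sign}(h_v)\min\{|h_v|,h_a^*\}$, so that $\|T_ah\|_{TV}\le\|h\|_{TV}$. Grouping the $h_j^*$ dyadically shows, for dyadic $a\ge w$, that
$$\sqrt a\,\|T_ah\|_\infty\le\|T_ah\|_2\le\sqrt2\,\|h\|_{[w]},\qquad \|h-T_ah\|_1\le\|h\|_{(a)}\le\sqrt a\,\|h\|_{[w]}. \tag{2.4}$$

Besides the inequalities of Bernstein and McDiarmid [16], we need three standard facts about $Z=\sup_{z\in\mathcal T}\langle\xi,z\rangle$. Here $\mathcal T$ is bounded and $\xi$ has independent centered entries.

- **(F1)** Talagrand's inequality [17]. If $|\xi_vz_v|\le b$ and $\operatorname{Var}\langle\xi,z\rangle\le\nu^2$ for all $v$ and $z\in\mathcal T$, then $\mathbb P(Z>2\mathbb EZ+C\nu\sqrt u+Cbu)\le e^{-u}$.
- **(F2)** If the $\xi_v$ are random signs and $\|z\|_2\le\eta$ on $\mathcal T$, then $\mathbb P(Z>\mathbb EZ+u)\le e^{-u^2/(8\eta^2)}$ [16, theorem 6.10].
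- **(F3)** Sudakov's inequality [18]. If $\xi$ is standard Gaussian, then $\mathcal T$ contains a Euclidean $\eta$-net with at most $\exp(C(\mathbb EZ)^2/\eta^2)$ points.

We also use the Gaussian form of the Leighton–Shor matching bound [19]. On a $q\times q$ grid, define the norm
$$G(y)=\max_{A\neq\emptyset}\frac{|\sum_{v\in A}y_v|}{|\partial_{\mathbb Z^2}A|},$$
where the boundary is taken in $\mathbb Z^2$. For a standard Gaussian vector $g$,
$$\mathbb E\,G(g)\lesssim\log^{3/4}(2q). \tag{2.5}$$
Ding and Wirth, who credit Talagrand, state this for connected sets [20, proposition 2.2 and equation (11)]. It extends to all sets because sums and boundaries add over components.

**Lemma 2.1.** *Let $q$ be dyadic and $u\ge1$. Let $\zeta$ have independent symmetric entries on the $q\times q$ grid, with $\mathbb P(|\zeta_v|>t)\le2e^{-t^2/2}$. With probability at least $1-e^{-u}$, all $z$ of mean zero satisfy*
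$$\langle\zeta,z\rangle\lesssim\big(\log^{3/4}(2q)+\sqrt u\big)\|z\|_{TV}.$$

*Proof.* Since $|\partial_{\mathbb Z^2}A|\ge\sqrt{|A|}$, the norm $G$ is 1-Lipschitz. Gaussian concentration gives $\mathbb Ee^{\theta G(g)}\le\exp(\theta\,\mathbb EG(g)+\theta^2/2)$ for $\theta>0$. The comparison principle for symmetric variables with dominated tails [18, lemma 4.6] gives $\mathbb Ee^{\theta G(\zeta)}\le\mathbb Ee^{C\theta G(g)}$. Hence $G(\zeta)\lesssim\log^{3/4}(2q)+\sqrt u$ with the stated probability.

By the coarea formula, $\langle\zeta,z\rangle$ is at most $G(\zeta)$ times the variation of the zero extension of $z$ to $\mathbb Z^2$. The modulus of $z$ at an end of a row or column is at most the mean of $|z|$ on that line plus the variation along it. The variation of the extension is therefore at most $3\|z\|_{TV}+4\|z\|_1/q\le7\|z\|_{TV}$, by (2.2). $\square$

## 3. Compressed sensing with disjoint masks

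### 3.1. The measurement process

Let $M$ be dyadic with $2M\le n$. Every pixel is assigned independently and uniformly to one of $2M$ masks, and $\Phi$ records the sum over each mask. Given $y=\Phi x+\text{noise}$, with noise of Euclidean norm at most $\varepsilon$, we compute
$$\hat x\in\operatorname*{argmin}_{u\ge0}\|u\|_{TV}\quad\text{subject to}\quad\|\Phi u-y\|_2\le\varepsilon. \tag{3.1}$$

For the analysis, label the mask of pixel $v$ by $(\pi(v),\chi_v)\in\{1,\dots,M\}\times\{\pm1\}$. Subtracting paired measurements gives the CountSketch
$$(Sh)_i=\sum_{\pi(v)=i}\chi_vh_v,\qquad \|Sh\|_2\le\sqrt2\,\|\Phi h\|_2,\qquad \|Sh\|_1\le\|\Phi h\|_1\le\|h\|_1. \tag{3.2}$$
For $1\le a\le M$ put
$$L_a=\log\frac{en}a,\qquad \lambda_a=\log\frac{eM}a,\qquad \ell_a=\sqrt{L_a/\lambda_a},\qquad \rho_a=\ell_a+\sqrt{a/M}\,L_a^{3/4}.$$
Since $\ell_a^2=1+\log(n/M)/\lambda_a$, the number $\ell_a$ is at least one and increases with $a$.

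An image can escape detection in three ways. Its large entries can cancel each other, its small entries can cancel the large ones, or the small entries can cancel each other. We treat these in turn.

### 3.2. First estimate: collisions

The number of collisions in $A\subset Q$ is $\kappa(A)=|A|-|\pi(A)|$. Adding a pixel to $A$ increases $\kappa(A)$ by zero or one.

**Lemma 3.1.** *With probability at least $1-1/M$, for all dyadic $a\le M/2$ and all $A\subset Q$ with $|A|\le a$,*
$$\kappa(A)\lesssim\ell_a|\partial A|+\sqrt{a/M}\,|A|.$$

*Proof.* By monotonicity it suffices to treat $a/2<|A|\le a$. Fix $a$, put $p=a/M$, and choose a dyadic $r$ with $\ell_a/2<r\le\ell_a$. Then $r\le N$, since $\ell_a^2\le L_a\le n$.

Let $\mathcal F$ consist of the nonempty unions $F$ of $r$-blocks with $|F|\le3a$. The boundary of $F$ is made of $|\partial F|/r$ block sides, out of at most $2n$. It determines $F$ up to complementation. With $\eta=ap/n$ we obtain the Peierls-type bound
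$$\sum_{F\in\mathcal F}\eta^{|\partial F|/r}\le2(1+\eta)^{2n}\le2e^{2ap}.$$
Reveal $\pi$ on $F$ one pixel at a time. Each pixel repeats an earlier value with conditional probability at most $3p$. For $\theta=\lambda_a/2$ this gives
$$\mathbb Ee^{\theta\kappa(F)}\le(1+3pe^\theta)^{3a}\le e^{15a\sqrt p}.$$
Apply Markov's inequality to $\sum_Fe^{\theta\kappa(F)}\eta^{|\partial F|/r}$, and note that $\log(1/\eta)\le2L_a$. Except with probability $M^{-2}$, all $F\in\mathcal F$ satisfy
$$\theta\kappa(F)\le2L_a|\partial F|/r+17a\sqrt p+\log(2M^2).$$
Here $\log(2M^2)\lesssim L_a+a\sqrt p$, as one sees by distinguishing $a\le\sqrt M$ from $a>\sqrt M$. Moreover $|\partial F|\ge r$, since $F\ne Q$. Hence
$$\kappa(F)\lesssim\ell_a^2|\partial F|/r+a\sqrt p. \tag{3.3}$$
This also holds for $F=\emptyset$.

Now let $a/2<|A|\le a$. By (2.1) and (2.2), there is $t\in[1/3,2/3]$ such that $F=\{P_r1_A>t\}$ has $|\partial F|\le3|\partial A|$. Furthermore $|F|\le3|A|$ and
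$$|A\setminus F|\le3\|1_A-P_r1_A\|_1\le3r|\partial A|.$$
Thus
$$\kappa(A)\le|A\setminus F|+\kappa(F)\lesssim(r+\ell_a^2/r)|\partial A|+a\sqrt p.$$
A union bound over $a$ completes the proof. $\square$

The balance between $r$ and $\ell_a^2/r$ in the last step produces the square root in (1.3).

### 3.3. Second estimate: the influence of small entries

**Lemma 3.2.** *Let $1\le a\le n$ and $a/n\le p\le1$, and put*
$$L_a=\log(en/a),\qquad\rho=\sqrt{L_a/\log(e/p)}+\sqrt p\,L_a^{3/4}.$$
*Let the $\xi_v$ be independent, equal to $\pm1$ with probability $p/2$ each and zero otherwise. Then*
$$\mathbb E\sup\{\langle\xi,z\rangle:\|z\|_{TV}\le V,\ \|z\|_2\le R\}\lesssim\rho V+\sqrt{ap}\,R.$$
*The bound with $p=1$ also holds for standard Gaussian $\xi$.*

*Proof.* In this proof we write $L$ for $L_a$. Choose a dyadic $t\le N$ with $n/a\le t^2<4n/a$, and call the $t$-blocks *tiles*. There are at most $a$ tiles. A tile is *good* if $\langle\xi,z\rangle\le C\rho$ for every image $z$ on that tile with mean zero and variation at most one. We claim that, for a suitable $C$, each tile is good with probability at least $1-e^{-4L}$.

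In the Gaussian case this is lemma 2.1, because $\log(2t)\lesssim L$. In the other case choose dyadic $r_0,r_1$ with
$$\tfrac12\sqrt{L/\log(e/p)}<r_0\le\sqrt{L/\log(e/p)},\qquad L/p\le r_1^2<4L/p,$$
and set $r_2=\min\{r_1,t\}$. Since $r_0^2\le L\le n/a$, we have $r_0\le r_2$.

Let $\zeta$ be the sum of $\xi$ over an $r$-block with $r\le r_2$, and put $\theta_r=1+2\log(r_1/r)$. Then
$$\mathbb Ee^{\pm\theta_r\zeta}\le\exp(pr^2e^{\theta_r})\le e^{11L}.$$
The tile contains at most $4e^L$ blocks of all sizes. Except with probability $8e^{-8L}$, all of those with $r\le r_2$ therefore satisfy
$$|\zeta|\le20L/\theta_r. \tag{3.4}$$

Assume (3.4), and decompose an image $z$ as in the definition of a good tile into
$$z=(z-P_{r_0}z)+\sum_{r_0\le r<r_2}(P_rz-P_{2r}z)+P_{r_2}z,$$
where $r$ is dyadic. By (2.2), the first term contributes at most $r_0\le\rho$ to $\langle\xi,z\rangle$. Since $\|P_rz-P_{2r}z\|_1\le2r$, the middle terms contribute at most
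$$\sum_{r_0\le r<r_2}\frac{40L}{r\theta_r}\lesssim\frac{L}{r_0\theta_{r_0}}\le\frac{L}{r_0\log(e/p)}\le2\rho.$$
Here we used $\theta_{r_0}\le(1+2j)\theta_{2^jr_0}$ and $r_1^2/r_0^2\ge1/p$.

The last term vanishes if $r_2=t$. Otherwise $r_2=r_1$, and its contribution is $\sum_B\zeta_B\bar z_B$, summed over the $r_1$-blocks $B$ of the tile. The block means $\bar z_B$ form an image of mean zero and variation at most $1/r_1$. By (3.4) we may replace $\zeta_B$ by $\zeta_B'=\zeta_B1_{\{|\zeta_B|\le20L\}}$. Without conditioning, these variables are independent and symmetric, and Bernstein's inequality gives
$$\mathbb P(|\zeta_B'|>u)\le2e^{-u^2/(22L)}\qquad(u>0).$$
By lemma 2.1, except with probability $e^{-5L}$, the last contribution is $\lesssim\sqrt L\,L^{3/4}/r_1\le\rho$. Since $8e^{-8L}+e^{-5L}\le e^{-4L}$, the claim follows.

Let $U$ be the union of the tiles that are not good. Every $z\in\mathbb R^Q$ satisfies
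$$\langle\xi,z\rangle\le C\rho\|z\|_{TV}+\big(\|P_t\xi\|_2+\|\xi1_U\|_2\big)\|z\|_2.$$
Finally, $\mathbb E\|P_t\xi\|_2^2\le ap$, and the Cauchy–Schwarz inequality gives $\mathbb E\|\xi1_U\|_2^2\le\sqrt3\,ne^{-2L}\le a^2/n\le ap$. $\square$

**Lemma 3.3.** *With probability at least $1-1/M$, for all dyadic $a\le M/2$ and all $z\in\mathbb R^Q$, with $p=a/M$,*
$$\|Sz\|_{(a)}\lesssim\rho_a\|z\|_{TV}+\sqrt{ap\lambda_a}\,\|z\|_2+a\lambda_a\|z\|_\infty.$$

*Proof.* Fix $a$, and let $\mathcal T$ be the set of $z$ for which the right-hand side is at most one. We have $\|Sz\|_{(a)}=\max_\omega\langle S^T\omega,z\rangle$, where $\omega\in\{0,\pm1\}^M$ has exactly $a$ nonzero entries. There are at most $(2eM/a)^a\le e^{2a\lambda_a}$ such vectors.

For each of them, $S^T\omega$ is distributed as $\xi$ in lemma 3.2. Thus $Z=\sup_{\mathcal T}\langle S^T\omega,z\rangle$ has $\mathbb EZ\lesssim1$. Apply (F1) with $\nu^2=b=1/(a\lambda_a)$ and $u=4a\lambda_a$. It gives $Z\lesssim1$ for all $\omega$, except with probability $e^{-2a\lambda_a}\le M^{-2}$. Homogeneity and a union bound over $a$ finish the proof. $\square$

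### 3.4. Third estimate: flat images

**Lemma 3.4.** *Let $0<\delta\le1$ and $W=\delta M$. There is a constant $C_\delta$, depending only on $\delta$, such that the following holds with probability at least $1-C_\delta/M$. Every $z$ with $\sqrt W\|z\|_\infty\le\|z\|_2$ satisfies*
$$\sqrt W\,\|z\|_2\le8\|Sz\|_1+C_\delta L_M^{3/4}\|z\|_{TV}.$$

*Proof.* Put $\eta=\sqrt\delta/64$ and $a=\tau\delta^2M$, with a small absolute constant $\tau$. We may assume $a\ge1$, since otherwise the statement is empty for large $C_\delta$. Normalize $\|z\|_2=1$. If $\|z\|_{TV}>\sqrt a/L_a^{3/4}$, the second term alone gives the inequality. It remains to prove $\|Sz\|_1\ge\sqrt W/8$ on
$$\mathcal T=\{z:\|z\|_2=1,\ \|z\|_\infty\le W^{-1/2},\ \|z\|_{TV}\le\sqrt a/L_a^{3/4}\}.$$
By lemma 3.2, $\mathbb E\sup_{\mathcal T}\langle\xi,z\rangle\lesssim\sqrt a$ for Gaussian $\xi$ and for random signs. For small $\tau$, (F3) yields an $\eta$-net of $\mathcal T$ with at most $e^{W/64}$ points.

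Let $f$ be a point of the net and $X=(Sf)_1$. Then $\mathbb EX^2=1/M$ and
$$\mathbb EX^4\le3/M^2+\|f\|_4^4/M\le4/(WM).$$
By Hölder's inequality,
$$\mathbb E\|Sf\|_1\ge M(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge\sqrt W/2.$$
Reassigning pixel $v$ changes $\|Sf\|_1$ by at most $2|f_v|$. McDiarmid's inequality therefore gives $\mathbb P(\|Sf\|_1<\sqrt W/4)\le e^{-W/32}$. Except with probability $e^{-W/64}$, we have $\|Sf\|_1\ge\sqrt W/4$ on the whole net.

Let $\mathcal T'$ consist of the elements of $\mathcal T-\mathcal T$ of Euclidean norm at most $\eta$. For each $\omega\in\{\pm1\}^M$, the entries of $S^T\omega$ are independent random signs. Apply (F2) with $u=4\eta\sqrt M$ and take a union bound over $\omega$. Except with probability $e^{-M}$,
$$\sup_{z\in\mathcal T'}\|Sz\|_1\le C\sqrt a+4\eta\sqrt M\le\sqrt W/8,$$
provided that $\tau$ is small. The triangle inequality completes the proof. $\square$

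### 3.5. Robust recovery

The three estimates combine into a Sobolev inequality in the spirit of [2].

**Proposition 3.5.** *There is an absolute constant $\delta>0$ such that, with probability at least $1-C/M$, for all dyadic $w\le\delta M$ and all $h\in\mathbb R^Q$,*
$$\|h\|_{[w]}\lesssim\min\Big\{\|\Phi h\|_2,\frac{\|\Phi h\|_1}{\sqrt w}\Big\}+\beta_w\|h\|_{TV},\qquad\text{where}\quad\beta_w^2=\frac{L_w}{w\lambda_w}+\frac{\lambda_wL_w^{3/2}}M. \tag{3.5}$$

*Proof.* Let $\delta\le1/8$ be a negative power of two, to be fixed at the end. Until then, any dependence on $\delta$ is indicated. Put $W=\delta M$ and $H=\|h\|_{[w]}$, and assume the conclusions of lemmas 3.1, 3.3 and 3.4.

*Large entries.* Fix a dyadic $a\in[w,W]$ and put $p=a/M$. Choose a dyadic $a'$ with $ap^{-1/4}\le a'<2ap^{-1/4}$. Then $a'\le M/2$ and $\ell_{a'}\lesssim\ell_a$. Write $h=z+f$ with $z=T_{a'}h$, and let $b=\|z\|_\infty$. By (2.4),
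$$\|z\|_2\lesssim H,\qquad b\lesssim p^{1/8}H/\sqrt a,\qquad \|f\|_1\le\sqrt{a'}H.$$
Order the pixels by decreasing $|h_v|$. Call a pixel *late* if an earlier pixel has the same value of $\pi$. Split $f=f_1+f_2$, where $f_2$ is the restriction to the late pixels. An initial segment $A$ contains exactly $\kappa(A)$ late pixels. Lemma 3.1 and (2.1), applied to $|h|$, therefore give
$$\|f_2\|_1=\int_b^\infty\kappa(\{|h|>t\})\,dt\lesssim\ell_a\|h\|_{TV}+\sqrt{a'/M}\,\|f\|_1\lesssim\ell_a\|h\|_{TV}+p^{1/4}\sqrt a\,H.$$
The map $\pi$ is injective on the support of $f_1$, so $\|f_1\|_{(a)}=\|Sf_1\|_{(a)}$. With (3.2) we obtain
$$\|h\|_{(a)}\le ab+\|Sf_1\|_{(a)}+\|f_2\|_1\le ab+\|Sh\|_{(a)}+\|Sz\|_{(a)}+2\|f_2\|_1.$$
Now bound $\|Sz\|_{(a)}$ by lemma 3.3. Since $\sqrt{p\lambda_a}+\lambda_ap^{1/8}\lesssim p^{1/10}$, the result is
$$\|h\|_{(a)}\le\|Sh\|_{(a)}+C\rho_a\|h\|_{TV}+Cp^{1/10}\sqrt a\,H. \tag{3.6}$$

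*Small entries.* By (2.4), lemma 3.4 applies to $T_Wh$. Moreover,
$$\|ST_Wh\|_1\le\|Sh\|_1+\|h\|_{(W)},\qquad \|Sh\|_1=\|Sh\|_{(M)}\le\sqrt M\,\|Sh\|_{[w]}.$$
Together with (2.3) this yields
$$\begin{aligned}\|h\|_{[W]}&\le\sqrt8\,\|T_Wh\|_2+\sqrt{2/W}\,\|h\|_{(W)}\\&\le C\|h\|_{(W)}/\sqrt W+C_\delta\big(\|Sh\|_{[w]}+\beta_w\|h\|_{TV}\big).\end{aligned} \tag{3.7}$$

*Summation.* There are at most $2\lambda_w$ dyadic numbers $a=2^jw$ in $[w,W]$, and they satisfy $\ell_a^2\le(1+j)\ell_w^2$. Hence
$$\sum_a\rho_a^2/a\lesssim\beta_w^2,\qquad \sum_a(a/M)^{1/5}\lesssim\delta^{1/5}.$$
Insert (3.7) and then (3.6) into $H^2=\sum_{w\le a<W}\|h\|_{(a)}^2/a+\|h\|_{[W]}^2$. We find
$$H^2\le C_\delta\big(\|Sh\|_{[w]}^2+\beta_w^2\|h\|_{TV}^2\big)+C\delta^{1/5}H^2.$$
The last constant is absolute, so we can fix $\delta$ with $C\delta^{1/5}\le1/2$. Finally, (2.3) and (3.2) bound $\|Sh\|_{[w]}$ by a constant times the minimum in (3.5). $\square$

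**Theorem 3.6.** *Let $2\le m\le n$, and let $M$ be the largest dyadic number with $2M\le m$. With probability at least $1-C/m$, the random partition has the following property. For all $s\ge1$, all $x\in\mathcal K_s$ and all $y$ with $\|y-\Phi x\|_2\le\varepsilon$, every solution of (3.1) satisfies*
$$\|x-\min\{\hat x,1\}\|_2^2\lesssim s\sqrt{d_*}+\frac{s^2}m\lambda L^{3/2}+\varepsilon^2,$$
*with $L,\lambda,d_*$ as in (1.2).*

*Proof.* We may assume $\delta M\ge1$. We show that, on the event of proposition 3.5, every $h$ with $\|h\|_{TV}\le2s$ satisfies
$$\sum_v\min\{h_v^2,1\}\lesssim s\sqrt{d_*}+\frac{s^2}m\lambda L^{3/2}+\|\Phi h\|_2^2. \tag{3.8}$$
The theorem follows with $h=x-\hat x$, because $x$ is feasible in (3.1).

Let $w$ be the largest dyadic number not exceeding $\min\{s\sqrt{d_*},\delta M\}$. Then $w\gtrsim\min\{s,m\}$, so $L_w\lesssim L$ and $\lambda_w\lesssim\lambda$. By (2.4) and (3.5), the left-hand side of (3.8) is at most
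$$w+2\|h\|_{[w]}^2\lesssim s\sqrt{d_*}+\|\Phi h\|_2^2+\frac{s^2}m\lambda L^{3/2}+\frac{s^2L}{w\lambda_w}.$$
If $d_*\le m/s$, then $w\asymp s\sqrt{d_*}\le\sqrt{sm}$. Hence $\lambda_w\gtrsim\lambda$, and the last term is $\lesssim s\sqrt{d_*}$. If $d_*>m/s$, then $w\gtrsim m/\sqrt{d_*}\ge m/\sqrt L$, and the last term is $\lesssim s^2L^{3/2}/m$. $\square$

**Remark 3.7.** For $\varepsilon=0$, the constraint in (1.1) prescribes $\Phi\Lambda_j$ for every $j$. All matrices constructed in this paper have constant column sums, so $\|\Lambda\|_1$ is constant on the nonnegative feasible set. The program (1.1) then splits into $c$ copies of (3.1). Our noiseless guarantees therefore apply to it in all channels at once, with the same masks and a failure probability independent of $c$. No shifted masks are needed.

## 4. The minimax error

The lower bound comes from finding many blocks that are seen by only a few masks. This is a block version of the counting behind the column sparsity bounds in [9].

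**Lemma 4.1.** *Let $\Phi$ be a real $d$-shot matrix with $m$ rows. Let $r\le N$ be dyadic and $D=dr^2$. Suppose that an integer $j$ with $D\le j\le m$ satisfies*
$$\frac n{r^2}\Big(\frac{j-D+1}m\Big)^D\ge2j. \tag{4.1}$$
*Then $\ker\Phi$ contains an $8rj$-gradient-sparse image $h$ with $\|h\|_\infty\le1$ and $\|h\|_2^2\ge jr^2$.*

*Proof.* For every $r$-block $B$, the vector $\Phi1_B$ has at most $D$ nonzero entries. A uniformly random set of $j$ rows contains its support with probability at least $((j-D+1)/m)^D$. By (4.1), some set of $j$ rows contains the supports belonging to $2j$ different blocks.

The linear combinations of their indicator functions that lie in $\ker\Phi$ form a subspace of $\mathbb R^{2j}$ of dimension at least $j$. An extreme point of its intersection with $[-1,1]^{2j}$ has at least $j$ coordinates of modulus one. The corresponding image has the required properties, since each block has at most $4r$ boundary edges. $\square$

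**Theorem 4.2.** *Suppose that $s\ge L^2$, $sL^2\le m\le n/2$ and $1\le d\le\max\{1,d_*/4\}$. Then*
$$\frac s{256}\sqrt{\frac{d_*}d}\le\mathcal E_d(n,m,s)\le Cs\sqrt{\frac{d_*}d}.$$
*The upper bound is attained by (3.1), followed by truncation at one. The lower bound already holds for the $s$-gradient-sparse images in $[0,1]^Q$.*

*Proof.* Put $\mu=m/s\ge L^2$. From $e^{L-1}=n/s\ge2L^2$ and $L\ge1$ we get $L>4$.

*Lower bound.* Fix a $d$-shot matrix $\Phi$. Suppose first that $d\le d_*/4$. Let $r$ be the largest dyadic number with $D=dr^2\le d_*/4$, and put $j=\lfloor s/(8r)\rfloor$. Since $r\le\sqrt L/2$,
$$s/(8r)\ge L^{3/2}/4\ge L/2\ge2D.$$
Thus $j\ge2D$ and $j-D+1\ge j/2\ge s/(32r)$. It follows that
$$\frac m{j-D+1}\le16\sqrt L\,\mu\le(e\mu)^2=e^{2\lambda}.$$
Because $\lambda D\le L/4$, the left-hand side of (4.1) is at least
$$\frac n{r^2}e^{-L/2}=\frac s{r^2}e^{L/2-1}\ge\frac{sL}{2r^2}\ge2j.$$
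In the remaining case, $d=1$ and $d_*<4$, take $r=1$ and $j=\lfloor s/8\rfloor$. Then (4.1) follows from $n\ge2m$.

In both cases $r\ge\frac14\sqrt{d_*/d}$ and $j\ge s/(16r)$. Let $h$ be given by lemma 4.1. The images $(1\pm h)/2$ are $s$-gradient-sparse, take values in $[0,1]$ and have the same measurements. In particular they belong to $\mathcal K_s$. On one of them, any reconstruction has squared error at least
$$\|h\|_2^2/4\ge jr^2/4\ge sr/64.$$

*Upper bound.* Choose a dyadic $q$ with $q^2\le d<4q^2$. Divide each pixel into $q\times q$ subpixels, and let $\tilde u$ be the image that repeats $u_v$ on the subpixels of $v$. Then $\|\tilde u\|_{TV}=q\|u\|_{TV}$. Take a random partition $\tilde\Phi$ of the fine grid and define
$$\Phi u=\tilde\Phi\tilde u. \tag{4.2}$$
This matrix has nonnegative integer entries and column sums $q^2$, so it is a $d$-shot matrix.

Let $h=x-\hat x$ and $\varepsilon=0$. We apply (3.8) to $\tilde h$, with $n$ and $s$ replaced by $q^2n$ and $qs$. Since $q\le\sqrt L\le\mu^{1/4}$, this changes $L$ and $\lambda$ only by constant factors. Also $\lambda/\mu\lesssim\mu^{-3/4}\le L^{-3/2}$. Therefore
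$$q^2\sum_v\min\{h_v^2,1\}\lesssim qs\sqrt{d_*}+q^2s.$$
Dividing by $q^2$ and using $d\le d_*$ gives the assertion whenever $1-C/m>0$. For the remaining, bounded values of $m$, the hypotheses also bound $s$, $L$ and hence $n$. The trivial error bound $n$ then suffices. $\square$

**Remark 4.3.** The lower bound also covers masks chosen as deterministic functions of the earlier measurements. Apply the proof to the matrix that such a strategy produces on the constant image $1/2$. The images $(1\pm h)/2$ lead to the same masks and the same data.

**Remark 4.4.** For $m\le s$, theorem 3.6 gives the noiseless error $(s^2/m)\log^{3/2}(en/m)$, up to a constant. If also $s\le\sqrt{mn}$ and $m\le n/2$, no matrix, however dense, improves on this by more than the logarithmic factor. To see this, take the largest dyadic $r$ with $2mr^2\le n$, and apply the extreme point argument of lemma 4.1 to any $2m$ blocks. The images $(1\pm th)/2$, with $t=\min\{1,s/(8mr)\}$, lie in $\mathcal K_s$ and force a squared error $\gtrsim\min\{n,s^2/m\}$.

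## 5. Exact recovery with repeated shots

In this section $s$ is a positive integer.

### 5.1. Two shots

The obstruction for two shots is the classical existence of short cycles in graphs, compare [15].

**Proposition 5.1.** *Let $m<n/2$ and $s\ge40\log m+24$. For every real 2-shot matrix with $m$ rows, two different $s$-gradient-sparse images in $[0,1]^Q$ have the same measurements.*

*Proof.* It suffices to find a nonzero $h\in\ker\Phi$ with at most $s/4$ nonzero entries, and to take $(1\pm h/\|h\|_\infty)/2$. We may assume that no column is zero.

Regard the rows as vertices and the columns as edges or loops of a multigraph. Repeatedly delete a vertex meeting at most two edges, together with those edges. Since $n>2m$, a nonempty graph remains in which every vertex meets at least three edges.

Let $B_t$ be the ball of radius $t$ about one of its vertices. There is $t\le\log_{3/2}m$ with $|B_{t+1}|<\frac32|B_t|$. At least $\frac32|B_t|$ edges meet $B_t$, so two of them lie outside a breadth-first spanning tree of $B_{t+1}$. Take these two edges and the tree paths from their endpoints to the root. This subgraph has more edges than vertices, so its columns are linearly dependent. It has at most $4(t+1)+2\le s/4$ edges. $\square$

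### 5.2. Three shots

We use the standard null space argument in the following form.

**Lemma 5.2.** *Suppose that $\Phi$ does not annihilate the constant image $1$, and that*
$$\|h\|_{(2s)}\le\tfrac1{16}\|h\|_{TV}+\tau\|\Phi h\|_2\qquad\text{for all }h. \tag{5.1}$$
*If $x\ge0$ and $\|y-\Phi x\|_2\le\varepsilon$, then every solution of (3.1) satisfies*
$$\|x-\hat x\|_{TV}\le4\sigma_s(\nabla x)+32\tau\varepsilon.$$
*If $x$ is $s$-gradient-sparse and $\varepsilon=0$, then $\hat x=x$.*

*Proof.* Let $h=x-\hat x$, and let $I$ index the $s$ largest entries of $\nabla x$ in modulus. Minimality of $\hat x$ gives
$$\|h\|_{TV}\le2\|(\nabla h)_I\|_1+2\sigma_s(\nabla x).$$
The edges in $I$ have at most $2s$ endpoints, each of degree at most four. Hence $\|(\nabla h)_I\|_1\le4\|h\|_{(2s)}$, and (5.1) gives the estimate. In the exact case $h$ is constant and lies in $\ker\Phi$, so $h=0$. $\square$

**Theorem 5.3.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. If $18n(s/n)^\gamma\le m\le n$, there is a binary 3-shot matrix with at most $m$ rows such that, for all $x\ge0$ and $\|y-\Phi x\|_2\le\varepsilon$, every solution of (3.1) satisfies*
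$$\|x-\hat x\|_{TV}\le4\sigma_s(\nabla x)+C\sqrt m\,\varepsilon.$$
*For $\varepsilon=0$, every nonnegative $s$-gradient-sparse image is recovered exactly.*

Proposition 3.5 gives an inequality of the form (5.1), but with a large constant in place of $1/16$. We reduce this constant by iterating an expansion estimate. The estimate is of the type used in [7], and the iteration follows the spread boosting idea of Guruswami, Lee and Razborov [21].

*Proof.* Let $M$ be the largest dyadic number with $9M\le m$, and put $\Delta=n/M$. Then $9\le\Delta\le(n/s)^\gamma$. Take three independent random partitions into $2M$ masks. Cut every mask into as few pieces of size at most $\Delta$ as possible. Each partition then has at most $2M+n/\Delta=3M$ pieces. These pieces are the rows of $\Phi$.

Set $w=M/(K\Delta)^8$, where $K$ is a large dyadic constant. Given an absolute integer $J$, we can choose $\gamma$ so small that
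$$2s(3\Delta)^J\le w, \tag{5.2}$$
because $s\le n\Delta^{-1/\gamma}$ and $w=nK^{-8}\Delta^{-9}$. In particular $w$ is dyadic and $M\ge K^8$.

*The first partition.* We have $w\le\delta M$ and $L_w=\lambda_w+\log\Delta\le2\lambda_w$. Since $w/M=e^{1-\lambda_w}$, it follows that $w\beta_w^2\lesssim1$. Cutting masks does not decrease the $\ell_1$ norm of the measurements. Proposition 3.5 therefore gives, with probability at least $1-C/M$,
$$\|h\|_{(w)}\le C_1\big(\|h\|_{TV}+\|\Phi h\|_1\big)\qquad\text{for all }h, \tag{5.3}$$
where $C_1$ does not depend on $K$ or $J$.

*Expansion.* Let $\Gamma(A)$ be the set of masks meeting $A$. We claim that, with probability at least $1-CM^{-1/8}$,
$$|\Gamma(A)|\ge\tfrac74|A|\qquad\text{whenever }|A|\le w. \tag{5.4}$$
It suffices to prove this before cutting. If a set of size $k$ violates (5.4), more than $5k/4$ of its $3k$ assignments repeat an earlier mask. Each does so with conditional probability at most $k/M$. For $k\le w$ and $K\ge8e$, a violation at size $k$ thus has probability at most
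$$\binom nk2^{3k}(k/M)^{5k/4}\le\big(8e\Delta(k/M)^{1/4}\big)^k\le(k/M)^{k/8}.$$
Summing over $k\le w$ proves the claim. For large $K$, (5.3) and (5.4) hold together with positive probability. We fix such a matrix.

*Iteration.* Let $k\le w$, and let $A$ index the $k$ largest entries of $|h|$. Then
$$\|\Phi h\|_1\ge\sum_{B\in\Gamma(A)}\Big(2\max_{v\in B}|h_v|-\sum_{v\in B}|h_v|\Big).$$
By (5.4),
$$\sum_{B\in\Gamma(A)}\max_{v\in B}|h_v|\ge\int_0^\infty|\Gamma(A\cap\{|h|>t\})|\,dt\ge\tfrac74\|h\|_{(k)}.$$
The masks in $\Gamma(A)$ cover at most $3\Delta k$ pixels, each at most three times. Hence
$$\|h\|_{(k)}\le\tfrac67\|h\|_{(3\Delta k)}+\tfrac27\|\Phi h\|_1.$$
Applying this $J$ times, which (5.2) permits, gives
$$\|h\|_{(2s)}\le(6/7)^J\|h\|_{(w)}+2\|\Phi h\|_1.$$
Fix $J$ with $(6/7)^JC_1\le1/16$. Then (5.3) yields (5.1) with $\tau\lesssim\sqrt m$, and lemma 5.2 applies. $\square$

### 5.3. The end of the range in theorem 4.2

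On gradient-sparse images, the error in theorem 4.2 decreases like $d^{-1/2}$ until $d$ reaches the order $d_*$. We now show that it then drops to zero. The order of this threshold is the one familiar from sparse vectors [7, 9].

**Proposition 5.4.** *There is an absolute constant $K$ such that, if $K^2sL^2\le m\le n$ and $d\ge Kd_*$, some $d$-shot matrix with at most $m$ rows allows (3.1) to recover every nonnegative $s$-gradient-sparse image exactly from noiseless data.*

*Proof.* Use (4.2) with a dyadic $q$ such that $Kd_*/4<q^2\le Kd_*$. With $\mu=m/s$ we have $q^2\le KL\le\sqrt\mu$. Choose a dyadic $w$ with $2q^2s\le w<4q^2s$. Then $w\le4m/\sqrt\mu\le\delta M$ for large $K$. On the fine grid, $L_w\le L$ and $\lambda_w\asymp\lambda$, so
$$w\beta_w^2\lesssim d_*+q^2\lambda L^{3/2}/\mu\lesssim q^2/K.$$
Proposition 3.5 gives, with positive probability and for all $h$,
$$q^2\|h\|_{(2s)}\le\|\tilde h\|_{(w)}\lesssim\sqrt w\,\|\Phi h\|_2+q^2K^{-1/2}\|h\|_{TV}.$$
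For large $K$ this is (5.1). $\square$

## 6. Conclusions

Compressed sensing remains possible when measuring a pixel destroys it. In the range of theorem 4.2, the best resolution with one shot per pixel has the order $\sqrt{\log(n/s)/\log(m/s)}$, and a random partition attains it. The reason is that the pixels of a homogeneous region act as repeated measurements of one value. A square of side $r$ receives $dr^2$ shots, and it becomes distinguishable when this number reaches the order $d_*$.

Our results concern worst-case errors and noise of bounded norm. The constants have not been optimized, and we make no claim about performance on a particular dataset. For $m<sL^2$, theorem 3.6 still applies, but we have not proved a matching lower bound. The best exponent $\gamma$ for three shots is also open. It would be useful to know how much the resolution improves when the channels are known to share their edges.
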